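# CHOOSING BLOCK BASES ON-LINE IN THE SIMPLEX METHOD: A COMPETITIVE RATIO POLYLOGARITHMIC IN THE NUMBER OF EXCHANGE CANDIDATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Winkler's factorization of a block-angular basis is not unique, and his updating procedure leaves open which of several columns takes part in an exchange. The choice determines how often the block inverses must be updated later. We compare the number of such updates made without knowledge of the coming pivots with the least number possible in hindsight.

Let $c$ bound the number of candidates for an exchange, over all minimal factorizations of all bases on the simplex path. Let $w$ be the number of coupling constraints and variables. A polynomial-time randomized rule is given whose expected number of updates, on any path independent of its random choices, is within a factor $O(\log c\cdot\min\{\log c,\log\log w\})$ of the least. The factor is thus $O(\log^2c)$ however large the blocks and the Working Basis are. No rule can guarantee a factor below $\ln c$.

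The result is extended, up to an additive constant, to nested factorizations with coupling constraints. It also gives an $O(\log^2c)$-competitive algorithm for caching in any matroid whose circuits have at most $c$ elements, whatever its rank.

# CHAPTER 1

# GENERAL

## 1.1. Introduction and Summary

Winkler [14] represents the basis of a block-angular linear program by a square basis for each block, a Working Basis, and a matrix $V$ linking them. His updating procedure makes two free choices. When a column leaves a block basis, its successor corresponds to any non-zero of a row $v_A$ of $V$. When an incoming column displaces a pseudobasic one, the latter corresponds to any non-zero of a vector $\hat d_A$.

All choices keep the Working Basis minimal, but they differ in their consequences. A column that leaves from the Working Basis needs no successor in any block, whereas one that leaves from a block basis forces an update of that block's inverse. We ask:

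*How many more block updates must be made, because the coming pivots are unknown, than would be needed in hindsight?*

The answer is governed by the number $c$ of candidates rather than by the dimension of the Working Basis. The best ratio is of order $c$ for deterministic rules. For randomized rules, on paths independent of their random choices, it lies between $\ln c$ and $O(\log^2c)$.

The closest earlier work concerns matroid caching, in which the pages in a cache must be independent in a given matroid. For rank $k$ and largest circuit size $c$, Buchbinder, Chen and Naor [3] obtain the ratio

$$O(\log c\cdot\min\{d,\ \log k\}),$$

where $d$ is the diameter of an auxiliary graph. Our method gives

$$O(\log c\cdot\min\{\log c,\ \log\log k\}).$$

Their bound remains the better one when $d$ is very small. We know of no earlier bound for all matroids that is polylogarithmic in $c$ alone.

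Gupta, Talwar and Wieder [10] maintain a matroid basis on-line under general costs, and Bhattacharya, Buchbinder, Levin and Saranurak [2] maintain spanning trees. Both solve a fractional problem and lose at least the logarithm of the rank in rounding. Our contribution is the analysis of the rounding. A sparse random sample of a large matroid will usually fail to span it. We show that few elements, chosen in hindsight, repair all these failures over the whole path. They can then be found on-line by a crude method.

Chapter 2 states the result, reduces it to a covering problem and gives lower bounds. Chapter 3 presents the rule and Chapter 4 validates it. Chapter 5 treats nested factorization and matroid caching, and Chapter 6 records what remains open.

## 1.2. Concepts and Terminology

We use the language of matroids [12]. Rank is denoted by $r$, and the *nullity* of a set is its size minus its rank. A *coloop* is an element not spanned by the others. A set is a *direct sum* of sets that partition it if its rank is the sum of theirs; the empty sum is allowed. Logarithms written $\log$ are to base 2.

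Four facts will be needed.

(a) A cocircuit has at most one element more than the nullity of the matroid.

(b) Passing to a minor does not increase the size of the largest cocircuit.

(c) If all cocircuits have at most $c$ elements, then at most $ch$ elements lie outside a flat of corank $h$. Indeed, extend a basis of the flat by $h$ elements; their fundamental cocircuits cover the complement of the flat.

(d) (Seymour; see [5], [4].) If $C$ is a largest cocircuit of a connected matroid $N$, then every cocircuit of $N\setminus C$ has fewer than $|C|$ elements. The references state the dual form, for circuits and contraction.

# CHAPTER 2

# THE CHOICE OF BLOCK BASES AS A COVERING PROBLEM

## 2.1. The Problem

A *path* is a finite sequence of bases of the linear program, each obtained from the last by one pivot. We regard it as fixed in advance but revealed one pivot at a time. This covers any simplex strategy whose decisions do not refer to the factorization in use. Arithmetic is exact.

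Consider one block, with matrix $G$ of full row rank and column set $E$. Let $L\subseteq E$ be its basic columns. A *block basis* is a basis $S$ of $G$ containing a maximal independent subset of $L$. These are the choices that give a minimal Working Basis [14, sections 2.2 and 2.3]. The columns of $L\setminus S$ belong to the Working Basis, and those of $S\setminus L$ are *pseudobasic*. Each of these two sets has at most $w$ members, where $w$ is the number of common rows plus the number of coupling variables [14, Lemma 2].

Starting from a given $S_0$, the *cost* of block bases $S_1,S_2,\dots$ along the path is

$$\sum_t|S_t\setminus S_{t-1}|,$$

the number of column replacements in the block. Let OFF be the least possible cost. An *on-line rule* chooses $S_t$ knowing only the first $t$ pivots. We allow the incoming column to succeed the outgoing one whenever this gives a block basis; the flow-sheet of [14] does so only when $v_A=0$.

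Index the rows of the tableau $G_S^{-1}G$ by $S$.

- For $e\in S\cap L$, the vector $v_A$ is row $e$ restricted to the columns $L\setminus S$.
- For $g\notin L\cup S$, the vector $\hat d_A$ is column $g$ restricted to the rows $S\setminus L$.

The *width* of the block along the path is the least $c\ge2$ such that all these vectors have fewer than $c$ non-zeros, at every basis of the path and for every block basis $S$. Equivalently, the cocircuits of $G|L$ and the circuits of $G/L$ have at most $c$ elements.

Always $c\le w+1$, but $c$ may be much smaller. Suppose there are no coupling variables and the block is a ring network with at most $b$ parallel arcs on each link. Then $c\le2b$, whatever the number of coupling constraints.

Put

$$\rho(c,w)=\log c\cdot\min\{\log c,\ \log\log(w+4)\}.$$

**Theorem 1:** There is a randomized on-line rule whose expected cost, for every fixed path and every block, is $O(\rho(c,w))\cdot\mathrm{OFF}$, where $c$ is the width of the block along the path. The rule need not be told $c$. It takes polynomial time per pivot, and replaces at most two columns per pivot in all block bases together.

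The proof is completed in section 4.5.

## 2.2. Histories and Covers

We use a covering formulation of the kind introduced in [10]. A *history* is a sequence of matroids $N_0,N_1,\dots,N_T$ on ground sets $E_0,E_1,\dots,E_T$. Each step deletes an element or inserts one, leaving the matroid on the other elements unchanged. A deleted element never returns, so a returning column counts as a new element.

A basis of $N_0$ is given. Its elements are *free*, and so is every element that is a coloop when inserted. A *cover* is a set $Z$ such that, for every $t$, the free elements of $E_t$ together with $Z\cap E_t$ span $N_t$. Let $z_0$ be the least size of a cover.

An on-line covering method *buys* elements. After each step, the free and bought elements present must span.

A block gives rise to two histories.

- The *primal history* consists of the matroids $G|L$, with initial basis $S_0\cap L$.
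- The *dual history* consists of the matroids $(G/L)^*$ on $E\setminus L$, with initial basis $E\setminus(L\cup S_0)$.

When a pivot both inserts and deletes an element of a history, the insertion is taken first. By (c) the intermediate matroid has no cocircuit larger than $2c$. All nullities are at most $w+1$.

**Proposition 1:** Each of the two histories has $z_0\le\mathrm{OFF}$. Conversely, on-line covering methods for the two histories give an on-line rule whose cost is at most their total number of purchases. It makes at most two replacements per pivot in all blocks together.

**Proof:** Let $g$ denote the incoming and $e$ the outgoing column, when they belong to the block. The column $g$ is free in the primal history exactly when $L$ does not span it. The column $e$ is free in the dual history exactly when $L-e$ spans it.

Take block bases of cost OFF. The non-free primal elements that at some time belong to $S\cap L$ form a cover. Each was outside $S$ at the start or just before its insertion, so each accounts for a different entry into $S$. Likewise, the non-free dual elements that at some time belong to $E\setminus(L\cup S)$ form a cover, and each accounts for a different departure from $S$. This proves the first statement.

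For the converse, keep a basis $K$ of the primal history and a basis $K^*$ of the dual history. An inserted coloop is added to the basis. When a member of the basis that is not a coloop is deleted, a bought element is substituted for it. This is possible because all free elements present are already in the basis. Elements leave the basis only by deletion, so there are no more substitutions than purchases.

The set $S=K\cup\big(E\setminus(L\cup K^*)\big)$ is a block basis. Consider which columns can enter it.

1) The column $e$ cannot. If it is pseudobasic after the pivot, it was a coloop of $G|L$ and hence already in $S$.

2) A column that remains non-basic cannot, since it does not leave $K^*$.

3) A column that remains basic enters only by a primal substitution.

4) The column $g$ enters by a primal substitution or as a free element. In the latter case it was in $K^*$. It is not a dual coloop when deleted, since $L$ does not span it. Hence a dual substitution occurs.

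Thus entries correspond to distinct substitutions. A pivot causes at most one primal substitution, in the block of $e$, and one dual substitution, in the block of $g$. ||

## 2.3. Lower Bounds

The classical arguments for paging [13], [8] carry over to genuine simplex paths.

**Proposition 2:** For every $c\ge2$, no deterministic rule guarantees a ratio below $c$ on paths of width $c$. No randomized rule guarantees a ratio below $H_c=1+\frac12+\dots+\frac1c$.

**Proof:** With variables $y_{is}\ge0$, for $1\le i\le c$ and $0\le s\le T$, consider

$$\max\sum_{i,s}s\,y_{is}\quad\text{s.t.}\quad\sum_sy_{is}=1\ \ (i<c),\qquad\sum_{i,s}y_{is}=c.$$

The last row is the block. A feasible basis has one of these columns from each class $i$, so the width is $c$. Starting from $s=0$, any class can be advanced from $s$ to $s+1$ by an improving non-degenerate pivot. The block basis is a single column, which must be replaced when its class is advanced.

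Divide a path of $T$ pivots into rounds, each ending as soon as every class has been advanced in it. By holding the class that is advanced last in each round, one pays at most the number of rounds plus one.

Against a deterministic rule, always advance the class it holds. It pays $T$, and a complete round has at least $c$ pivots. Against a randomized rule, advance a uniformly random class. It pays at least $T/c$ in expectation, and a round has mean length $cH_c$. Now let $T\to\infty$. ||

# CHAPTER 3

# A COVERING METHOD

We are given a number $n\ge4$ that exceeds every nullity in the history. The method consists of several *stages*, which act in order after each step of the history.

## 3.1. One Stage

A stage has two parameters, a power of two $b$ and an intensity $\lambda\ge1$. It keeps its own weights $x_e$, initially zero, and tries to satisfy

$$x(E_t\setminus X)\ \ge\ r(E_t)-r(X)\qquad\text{for all }X\subseteq E_t.\tag{3.1}$$

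The doubling of weights follows the usual pattern of on-line covering [1], [3].

Step 1: Give weight 1 to every element that is free or has been bought by an earlier stage.

Step 2: If (3.1) holds, the stage has finished this step of the history. Otherwise take a violating $X$, and enlarge it to the flat spanned by $X$ and the elements of weight 1. Put $h=r(E_t)-r(X)$.

Step 3: If more than $bh$ elements lie outside $X$, retire the stage permanently.

Step 4: *Raise* every element $e$ outside $X$: replace $x_e$ by $\max\{2x_e,1/b\}$, and then buy $e$ with probability $\min\{1,\lambda x_e\}$, using a new coin. Return to Step 2.

Observations:

1) The enlarged set in Step 2 still violates (3.1), so $h\ge1$. Weights never exceed 1.

2) The weights do not depend on the stage's own coins.

3) By (c), the stage never retires if all cocircuits have at most $b$ elements.

4) Step 2 is a submodular minimization and takes polynomial time [9]. An element is raised at most $1+\log b$ times, so the whole stage takes polynomial time per step.

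## 3.2. The General Method

Let $b_j=2^{2^j}$, and let $q$ be the least integer with $b_q\ge n$. Run stages $j=1,\dots,q+1$ with parameters $b_j$ and

$$\lambda_j=16\min\{2^j,q\}\quad(j\le q),\qquad\lambda_{q+1}=16\cdot2^{q+1}.$$

After the stages comes a *completion*: while the free and bought elements do not span, choose a cocircuit that contains none of them, and buy all of it.

**Theorem 2:** Let a fixed history have all nullities less than $n$ and all cocircuits of size at most $c$, where $c\ge2$. The expected number of purchases of the General Method is

$$O\big(\log c\cdot\min\{\log c,\ \log\log n\}\big)\cdot z_0.$$

## 3.3. The Cost of a Stage

A *residual cover after stage $j$* is a set $Z$ with the following property. For every $t$, the matroid $N_t$ is spanned by those of its elements that are in $Z$, are free, or have been bought by stages $1,\dots,j$ up to and including step $t$. Let $z_j$ be the least size of such a set. These are random variables, and $z_0\ge z_1\ge\cdots$. Put $\ell_j=2^j+1$.

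**Lemma 1:** Stage $j$ makes at most $b_j\ell_jz_{j-1}$ raises, and the new weights assigned by these raises sum to at most $3\ell_jz_{j-1}$. Its expected number of purchases is at most $3\ell_j\lambda_j\,\mathbb Ez_{j-1}$. The completion buys at most $cz_{q+1}$ elements.

**Proof:** Let $Z$ be a least residual cover after stage $j-1$. In Step 4, all elements that are free or bought by earlier stages lie in $X$. Hence at least $h$ members of $Z$ are raised. Each is raised at most $\ell_j$ times, so the values of $h$ sum to at most $\ell_jz_{j-1}$.

One execution of Step 4 makes at most $b_jh$ raises. Its new weights sum to at most $2x(E_t\setminus X)+h\le3h$. This gives the three bounds for the stage.

The cocircuits bought by the completion are disjoint, and a residual cover after stage $q+1$ meets each of them. ||

The completion alone therefore buys at most $cz_0$ elements. With Propositions 1 and 2, this shows that the best deterministic ratio is of order $c$.

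# CHAPTER 4

# VALIDATION OF THE METHOD

It remains to show that $z_j$ is small once $b_j\ge c$. In sections 4.1 to 4.4 we fix such a $j$ and condition on the coins of the earlier stages. The weights of stage $j$ are then determined, and (3.1) holds after every step. The constructions below serve only in the analysis.

## 4.1. The Weighted History

Call a free element *busy* if it is deleted at a time when it is not a coloop. Call the other free elements *idle*.

**Lemma 2:** There are at most $z_0$ busy elements.

**Proof:** Consider $r(E_t)$ minus the number of free elements present. It starts at zero and increases by one at each deletion of a busy element. Its only other change is a decrease by one when a non-free coloop is deleted, and such an element belongs to every cover. Its final value is at most the number of members of any cover still present. ||

Contract the idle elements in every $N_t$. They are inserted and deleted only as coloops, so their own steps leave the contracted matroid unchanged. Then keep only the elements of positive weight.

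Whenever a remaining element receives a new positive weight, we regard its old *version*, if any, as deleted, and a new version as inserted. This gives a history that starts from the empty matroid and whose elements have fixed weights in $[1/b_j,1]$. By (b), its cocircuits have at most $c$ elements.

Let $s$ be the number of versions and $W$ their total weight. A version comes from a busy element, a purchase by an earlier stage, or a raise by stage $j$. By Lemmas 1 and 2,

$$s\le\Big(1+\sum_{i\le j}b_i\ell_i\Big)z_0\le2b_j^2z_0,\tag{4.1}$$

$$W\le(1+3\ell_j)z_0+(\text{number of purchases of stages }1,\dots,j-1).\tag{4.2}$$

Let $P_t$ be the set of versions present when the stage finishes step $t$. By (3.1), $P_t$ spans the contracted matroid, and

$$x(P_t\setminus X)\ge r(P_t)-r(X)\qquad(X\subseteq P_t).\tag{4.3}$$

From here on, ranks of sets of versions refer to the contracted matroid.

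Let $R$ consist of the versions of weight 1 and those whose coin ordered a purchase. Versions belong to $R$ independently, each with probability at least $1-\exp(-\lambda_jx_e)$. If $Z$ is a set of versions such that $(R\cup Z)\cap P_t$ spans $P_t$ for every $t$, then $z_j\le|Z|$.

## 4.2. Derivations

A *derivation* is a list of sets $A$, each consisting of versions present at a common time. Each has a designated subset $U$, its *top*, such that one of the following holds:

- $A\setminus U$ is a direct sum of sets occurring earlier in the list;
- $A\setminus U$ consists of versions of weight 1.

We further require every $P_t$ to be a direct sum of listed sets. The *weight* of the derivation is the sum of the weights of its tops.

**Lemma 3:** If there is a derivation of weight $\Delta$, then $\mathbb Ez_j\le2\Delta\exp(-\lambda_j/2)$.

**Proof:** We use the principal partition [9]. For $\kappa\in[\frac12,1]$, let $D_\kappa(A)$ be the largest subset of $A$ maximizing $x(X)-\kappa r(X)$, and let $\varphi_A(\kappa)$ be the maximum. The function is supermodular. Hence a largest maximizer exists, and it increases with $A$. For a direct sum, it is the union of the largest maximizers of the summands. By (4.3), $D_\kappa(P_t)=P_t$.

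Take a listed set $A$ with top $U$, and write $D=D_\kappa(A)$ and $D'=D_\kappa(A\setminus U)$. We make two estimates.

First, $\varphi_A$ is piecewise linear with derivative $-r(D_\kappa(A))$, and $0\le\varphi_A-\varphi_{A\setminus U}\le x(U)$. Therefore

$$\int_{1/2}^1\big(r(D)-r(D')\big)\,d\kappa\ \le\ x(U).\tag{4.4}$$

Second,

$$\mathbb E\big[r(D)-r\big(D'\cup(R\cap D)\big)\big]\ \le\ \exp(-\kappa\lambda_j)\,\big(r(D)-r(D')\big).\tag{4.5}$$

This is a standard sampling argument (compare [11]). Starting from $D'$, let each $e\in D$ arrive after an independent exponential time of rate $x_e$. Suppose that the elements collected so far span the subset $X$ of $D$. Since $D$ is a maximizer, $x(D\setminus X)\ge\kappa(r(D)-r(X))$. So the deficiency in rank drops by one at a rate of at least $\kappa$ times its current value. At time $\lambda_j$ its expectation is at most the right side of (4.5). The set $R$ can be coupled so as to contain all arrivals up to that time, which proves (4.5).

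Choose $\kappa$ uniformly from $[\frac12,1]$. For each listed $A$, put into $Z$ a least subset of $D$ that spans $D$ together with $D'\cup(R\cap D)$. By (4.4) and (4.5),

$$\mathbb E|Z|\le2\Delta\exp(-\lambda_j/2).$$

By induction along the list, $(R\cup Z)\cap A$ spans $D_\kappa(A)$. Indeed $(R\cup Z)\cap(A\setminus U)$ spans $D'$, either by the inductive hypothesis for the summands or because versions of weight 1 are in $R$. The choice of $Z$ then gives $D$. Hence $(R\cup Z)\cap P_t$ spans $D_\kappa(P_t)=P_t$ for every $t$. ||

## 4.3. A Derivation by Components

Fact (d) implies that a matroid with small cocircuits can be dismantled in a few rounds of deleting elements and splitting into components [4]. We need such a decomposition to survive insertions and deletions with few changes. For graphs, decompositions of bounded depth have been maintained in [6]. Here it is essential that the number of changes be polynomial in $c$.

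**Lemma 4:** There is a derivation of weight at most $7c^3s$.

**Proof:** We keep the versions present in a linear order. Let $A(e)$ be the connected component containing $e$ in the restriction to $e$ and the elements after it. These sets have three properties.

1) If $A(e)$ meets $A(f)$ and $e$ precedes $f$, then $A(f)\subseteq A(e)$, since their union is connected.

2) Each component of $A(e)-e$, and each component of the whole matroid, equals $A(f)$ for its first element $f$.

3) Suppose an element $g$ is deleted or moved to the front. For $f\ne g$, the set $A(f)$ can only shrink, and it is unchanged unless it contained $g$. Inserting an element at the front changes none of the existing sets.

Let $\gamma(e)$ be the size of a largest cocircuit of the restriction to $A(e)$, with $\gamma(e)=0$ for a loop. By (b), $\gamma(e)\le c$, and $\gamma(e)$ does not increase when $A(e)$ shrinks.

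New elements are put at the front. After each insertion or deletion, we apply the following as long as possible.

*Repair:* If some $A(e)$ contains more than $3c^2$ elements $f$ with $\gamma(f)=\gamma(e)$, move the elements of a largest cocircuit $C$ of the restriction to $A(e)$ to the front.

Consider $\Pi=\sum_f\gamma(f)$. It starts at zero, increases by at most $c$ at an insertion, and does not increase at a deletion.

In a repair, the elements of $C$ gain at most $c^2$ in total, and no other element gains. At least $2c^2$ of the elements $f$ that triggered the repair lie outside $C$. Their new sets are contained in the old $A(e)\setminus C$, so by (d) and (b) each of them loses at least one. Thus a repair lowers $\Pi$ by at least $c^2$. Consequently there are at most $s/c$ repairs, and at most $s$ moves to the front.

Call a moment *stable* if no repair applies. At a stable moment, an element lies in at most $3c^3$ of the sets $A(f)$. For a loop this is clear. For any other element, the sets containing it form a chain by 1). The values of $\gamma$ on this chain lie between 1 and $c$, and each occurs at most $3c^2$ times.

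At each stable moment, list those sets $A(f)$ that are new since the previous stable moment, in reverse order of $f$, and give $A(f)$ the top $\{f\}$. By 2) this is a derivation.

By 3), a set $A(f)$ is new only if $f$ has just been inserted, or if the previous $A(f)$ contained an element that has since been deleted or moved. There are $s$ insertions, at most $s$ deletions and at most $s$ moves. The list therefore has at most $s+3c^3\cdot2s\le7c^3s$ members, and each top has weight at most 1. ||

## 4.4. A Derivation by Time Windows

The second construction halves time, as in off-line algorithms for spanning trees [7].

**Lemma 5:** If $J$ is an integer with $2^J\ge nb_j$, there is a derivation of weight at most $(2J+3)W$.

**Proof:** Number the sets $P_t$ consecutively, omitting empty sets and repetitions. There are at most $2s\le2b_jW$ of them, and each version belongs to an interval of them.

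For $i=0,\dots,J$, divide the numbers into consecutive *windows* of length $2^i$, the last possibly shorter. For a window $I$, let $A_I$ be the intersection of the sets numbered in it. List the $A_I$ by decreasing $i$. The sets with $i=0$ are the $P_t$ themselves.

For $i<J$, let $I'$ be the window of the next length that contains $I$, and give $A_I$ the top $A_I\setminus A_{I'}$. A version lies in at most two such tops for each $i$. Their total weight is therefore at most $2JW$.

For $i=J$, let the top consist of the members of weight less than 1. For these $x_e\le1-x_e$. By (3.1) with $X$ empty,

$$\sum_{e\in E_t}(1-x_e)\le|E_t|-r(E_t)<n.$$

So each such top has weight at most $\min\{n,W\}$. There are at most $1+2b_jW/2^J$ of them, and their total weight is at most $3W$. ||

## 4.5. Proof of Theorems 1 and 2

By (a) we may suppose $c\le n$. Let $j_0$ be the least $j\ge1$ with $b_j\ge c$. Then $j_0\le q$ and $2^{j_0}\le2\log c$. Note also that $\exp(8)>2^{11}$. For $j\ge j_0$ there are two cases.

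Case 1: $\lambda_j=16\cdot2^j$. By Lemmas 3 and 4 and by (4.1),

$$\mathbb Ez_j\le2\cdot7b_j^3\cdot2b_j^2\cdot b_j^{-11}z_0\le z_0/b_j.$$

Case 2: $j\le q$ and $\lambda_j=16q$. By (4.2) and Lemma 1, $\mathbb EW=O(q2^q)z_0$. Apply Lemma 5 with $J=2^{q+1}$, then Lemma 3, and average over the earlier stages. This gives

$$\mathbb Ez_j=O\big(q\,4^q\,2^{-11q}\big)z_0=O\big(2^{-8q}\big)z_0.$$

Now add the bounds of Lemma 1. The stages up to $j_0$ have expected cost

$$O\big(2^{j_0}\min\{2^{j_0},q\}\big)z_0.$$

The later stages have expected cost

$$\sum_{j=j_0}^qO(4^j)\,\mathbb Ez_j\ \le\ \sum_{j=j_0}^qO(4^j)\big(2^{-2^j}+2^{-8q}\big)z_0=O(z_0).$$

By Case 1, the completion has expected cost at most $cz_0/b_{q+1}\le z_0$. Since $q\le1+\log\log n$, Theorem 2 follows.

For Theorem 1, apply Theorem 2 to the two histories of each block, with $n=w+4$ and cocircuit bound $2c$. Then use Proposition 1. ||

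# CHAPTER 5

# NESTED FACTORIZATION AND MATROID CACHING

## 5.1. Nested Factorization

As in [14, Chapter 5], suppose that there are only coupling constraints and that blocks are themselves block-angular. The blocks form a tree, and the blocks to which a column belongs lie along one branch. The basic columns of every block span its column space.

A nested factorization selects a block basis $S_a$ for each block $a$, contained in that of its parent. Let a replacement in block $a$ have an arbitrary price $p_a>0$.

**Theorem 3:** Suppose that, along a fixed path, every block has width at most $c$ and at most $w$ more basic columns than rows, with $w$ known. There is a randomized on-line rule whose expected total price is at most $O(\rho(c,w))$ times the least total price, plus a constant independent of the path. The factor depends on neither the tree nor the prices.

**Proof:** Let $\bar p_a$ be the sum of the prices of $a$ and the blocks above it, and put $k_a=\lfloor\log\bar p_a\rfloor$. *Mark* the blocks of the first level, and every block whose $k_a$ exceeds that of its parent. Run the General Method on the primal history of each marked block. Only initial columns are free in these histories.

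Label each basic column with the largest $k_a$ among the marked blocks in which it is free or bought, and with $-\infty$ if there is none. Order the columns by decreasing label, breaking ties by index. Let $S_a$ be the greedy basis of block $a$ in this order.

A column that depends on its predecessors in a block also does so in the sub-block to which it belongs. Hence these bases are nested.

Every column of $S_a$ has label at least $k_a$. Indeed, the nearest marked block at or above $a$ has the same value of $k$, and its free and bought columns span it. Those of them that belong to $a$ therefore span $a$.

Process a pivot by inserting the incoming column, then raising the labels, and then deleting the outgoing column. The insertion changes no basis.

Raising a label to $k$, or deleting a column of label $k$, causes at most one replacement per block. It does so only in blocks that lie on the column's branch and have $k_a\le k$. Their prices sum to less than $2^{k+1}$.

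Charge each rise and each deletion to the purchase that supplied the label. Apart from a constant for the initial columns and the initial rearrangement, the total price is at most

$$4\sum_{a\text{ marked}}2^{k_a}\cdot(\text{purchases in }a).$$

Now take any sequence of nested factorizations. The non-initial columns that at some time enter its $S_a$, together with the initial columns, form a cover for $a$.

Consider a non-initial column, and let $a$ be the lowest block whose basis it ever enters. At least $\bar p_a$ is paid for it. The values $2^{k_{a'}}$ over the marked blocks $a'$ at or above $a$ sum to less than $2\bar p_a$.

Hence the least cover sizes of the marked blocks, weighted by $2^{k_a}$, sum to at most twice the least total price plus a constant. Theorem 2 finishes the proof. ||

For the staircase factorization of [14, section 5.6], with at most $m$ rows per period, one can take $w=2m+1$. This is because the columns of a block have non-zeros outside it only in the two adjacent periods and the objective row. The factor is then $O(\log m\log\log m)$, whatever the number of periods.

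## 5.2. Application to Matroid Caching

**Corollary:** Let $M$ be any matroid of rank $k$ whose largest circuit has $c\ge2$ elements. Against an oblivious adversary, the best randomized competitive ratio for caching in $M$ with unit loading costs is at least $H_{c-1}$ and at most $O(\rho(c,k))$.

**Proof:** Requests confined to a largest circuit constitute ordinary paging with $c$ pages and $c-1$ places. The lower bound is then that of [8].

For the upper bound, evicting only when necessary lets us regard every cache as a basis of $M$, at an additive constant cost. Proposition 1 uses no property of $G$ beyond its matroid. Apply it to $M$, with $L$ consisting of the page currently requested. Both histories have nullity at most $k$ and cocircuits of size at most $c$, so Theorem 2 applies. ||

# CHAPTER 6

# CONCLUSIONS

The choices left open in Winkler's procedure can be made on-line at a loss that is polylogarithmic in the number of candidates. For matroid caching, the same analysis shows that the largest circuit determines the competitive ratio of every matroid up to squaring. We have not settled whether the ratio is always $O(\log c)$.

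The width is a maximum over all minimal factorizations, so sparsity of the rows of $V$ actually encountered does not suffice for our bound. Only replacements in block bases have been counted. The work on the Working Basis, the bookkeeping of the rule and the magnitudes of the pivots lie outside the model, and no computational tests have been made.

# BIBLIOGRAPHY

[1] Alon, N., B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor, (2009) "The Online Set Cover Problem", SIAM Journal on Computing, Vol. 39, pp. 361-370.

[2] Bhattacharya, S., N. Buchbinder, R. Levin and T. Saranurak, (2023) "Chasing Positive Bodies", arXiv:2304.01889.

[3] Buchbinder, N., S. Chen and J. Naor, (2014) "Competitive Algorithms for Restricted Caching and Matroid Caching", Proceedings of the European Symposium on Algorithms.

[4] DeVos, M., O. Kwon and S. Oum, (2020) "Branch-Depth: Generalizing Tree-Depth of Graphs", European Journal of Combinatorics, Vol. 90.

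[5] Ding, G., B. Oporowski and J. Oxley, (1995) "On Infinite Antichains of Matroids", Journal of Combinatorial Theory, Series B, Vol. 63, pp. 21-40.

[6] Dvořák, Z., M. Kupec and V. Tůma, (2014) "A Dynamic Data Structure for MSO Properties in Graphs with Bounded Tree-Depth", Proceedings of the European Symposium on Algorithms.

[7] Eppstein, D., (1994) "Offline Algorithms for Dynamic Minimum Spanning Tree Problems", Journal of Algorithms, Vol. 17, pp. 237-250.

[8] Fiat, A., R.M. Karp, M. Luby, L.A. McGeoch, D.D. Sleator and N.E. Young, (1991) "Competitive Paging Algorithms", Journal of Algorithms, Vol. 12, pp. 685-699.

[9] Fujishige, S., (2005) Submodular Functions and Optimization, second edition, Elsevier, Amsterdam.

[10] Gupta, A., K. Talwar and U. Wieder, (2014) "Changing Bases: Multistage Optimization for Matroids and Matchings", arXiv:1404.3768.

[11] Karger, D.R., (1998) "Random Sampling and Greedy Sparsification for Matroid Optimization Problems", Mathematical Programming, Vol. 82, pp. 41-81.

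[12] Oxley, J., (2011) Matroid Theory, second edition, Oxford University Press, Oxford.

[13] Sleator, D.D. and R.E. Tarjan, (1985) "Amortized Efficiency of List Update and Paging Rules", Communications of the ACM, Vol. 28, pp. 202-208.

[14] Winkler, C., (1974) "Basis Factorization for Block-Angular Linear Programs: Unified Theory of Partitioning and Decomposition Using the Simplex Method", Research Report RR-74-22, IIASA, Laxenburg.
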